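# Memorylessness Has No Robust Local Axiomatization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shakerinava and Ravanbakhsh (2022) showed that memoryless, additive and path-oblivious preferences correspond to Affine-Reward Markov Decision Processes (AR-MDPs), MDPs and potential functions. We ask how well these theorems can tolerate error, allowing any axioms that involve at most $k$ trajectories at a time. For AR-MDPs, every such axiomatization can amplify error by a factor of $\Omega(H/k)$ in episodic environments of horizon $H$. Specifically, we construct a utility function with values in $[0,1]$ such that any $k$ trajectories are fitted by some AR-MDP with error $O(k/H)$, yet every AR-MDP ranks an episode of utility $0$ at least as high as one of utility $1$. We prove a matching upper bound when the number $n$ of transitions per step is bounded and $6\le k\le H^{1/3}$. The two smaller classes behave differently. For MDPs on environments of bounded diameter, four trajectories give a factor of $O(\log n)$ at every horizon, which is optimal for $H\ge n$. For potential functions, three trajectories give a factor of $3$.

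## 1. Introduction

A utility theorem turns consistency conditions on preferences into an objective that can be optimized. The axioms of von Neumann and Morgenstern (1947), or VNM, lead to expected utility. Shakerinava and Ravanbakhsh (2022) added one axiom at a time to reach the objectives of reinforcement learning. Memorylessness gives each transition a reward and a multiplier on the future return. Additivity removes the multipliers, which is the setting of the reward hypothesis. Path-obliviousness leaves only a potential on states.

Real preferences will satisfy such axioms only approximately. A small violation may recur at every step, so a fitted reward may have an error that grows with the horizon. This could be a weakness of the particular axioms, since conditions that are equivalent when exact need not be equivalent when approximate. *Could better axioms prevent the errors from accumulating?*

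We answer this question for all axioms that involve at most $k$ trajectories at a time. The table gives the worst-case factor by which the best such axiom amplifies error, in episodic environments with horizon $H$ and at most $n\ge2$ transitions per step.

| Preferences | Factor | Conditions |
|---|---|---|
| Memoryless (AR-MDP) | $\Theta(H/k)$ | $n$ fixed, $6\le k\le H^{1/3}$ |
| Additive (MDP) | $\Theta\big(1+\frac{\log\min\{n,H\}}{\log k}\big)$ | bounded diameter, $k\ge4$ |
| Path-oblivious | at most $3$ | $k\ge3$ |

The lower bound in the first row holds for every $k$. Thus, at bounded diameter, additivity can be replaced by an axiom whose guarantee is independent of the horizon. Any such replacement for memorylessness must involve $\Omega(H)$ trajectories at once.

Sections 2 and 3 set up the problem. Section 4 proves the lower bound for memoryless preferences, and Section 5 matches it. Sections 6 and 7 treat additive and path-oblivious preferences. Section 8 reviews earlier work, and Section 9 discusses what remains open.

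## 2. Background

A Controlled Markov Process (CMP) is an MDP without rewards. A *transition* is a triple $(s,a,s')$ of positive probability, and a *trajectory* is a finite sequence of consecutive transitions, starting anywhere. We write $\tau\sigma$ for concatenation and $\epsilon$ for the empty trajectory at any state.

Throughout, CMPs are finite and *episodic*. The states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$, and each transition leads from one layer to the next. An *episode* is a trajectory of length $H$, and every state lies on one. At most $n$ transitions join any two consecutive layers. The CMP has *diameter at most $D$*, where $D\ge1$, if every state of $\mathcal S_{h+D}$ is reachable from every state of $\mathcal S_h$. For example, adding a clock to a finite, strongly connected, aperiodic CMP gives a diameter bounded independently of $H$.

We assume that the VNM axioms hold exactly and that all empty trajectories are equivalent. A preference relation over lotteries is then given by the expectation of a *utility function* $u$ on trajectories with $u(\epsilon)=0$, unique up to positive scaling. Let $\mathcal U^\star$ be the class of AR-MDP utilities, which satisfy

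$$v(t\sigma)=r(t)+m(t)\,v(\sigma) \tag{1}$$

for some rewards $r(t)\in\mathbb R$ and multipliers $m(t)>0$. Let $\mathcal U^+$ be the subclass with $m\equiv1$. Let $\mathcal U^\dagger$ consist of the utilities that assign $\phi(s')-\phi(s)$ to every trajectory from $s$ to $s'$, for some function $\phi$.

**Theorem 2.1 (Shakerinava and Ravanbakhsh, 2022).** *The preference relation is memoryless, additive, or path-oblivious if and only if $u$ belongs to $\mathcal U^\star$, $\mathcal U^+$, or $\mathcal U^\dagger$, respectively.*

We use two other results. Helly's theorem says that finitely many convex subsets of $\mathbb R^d$ have a common point whenever any $d+1$ or fewer of them do. The second result concerns set functions.

**Theorem 2.2 (Kalton and Roberts, 1983).** *Let $F$ be a real function on the subsets of a finite set, with $F(\emptyset)=0$ and $|F(S\cup S')-F(S)-F(S')|\le\delta$ for disjoint $S,S'$. Then $F$ is everywhere within $45\delta$ of an additive set function.*

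## 3. Extension to Approximate Axioms

For a class $\mathcal U$, define the global and local errors of $u$ by

$$d(u,\mathcal U)=\inf_{v\in\mathcal U}\max_\tau|u(\tau)-v(\tau)|,\qquad d_k(u,\mathcal U)=\max_{|X|\le k}\ \inf_{v\in\mathcal U}\ \max_{\tau\in X}|u(\tau)-v(\tau)|,$$

where $X$ ranges over nonempty sets of trajectories.

Consider any axiom that holds throughout $\mathcal U$ and whose instances each involve lotteries over at most $k$ trajectories in total. Say that an instance *holds up to $\eta$* if it can be made true by moving the utilities of those trajectories by at most $\eta$. If $d_k(u,\mathcal U)<\eta$, then every instance of every such axiom holds up to $\eta$. A bound on $d_k$ is therefore the strongest hypothesis that these axioms can supply.

**Definition 3.1 (Amplification factor).** For a given CMP, $\Gamma_k(\mathcal U)$ is the least $\Gamma$ such that $d(u,\mathcal U)\le\Gamma\,d_k(u,\mathcal U)$ for all $u$.

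Both errors scale with $u$, so no choice of units is involved.

**Example 3.2 (Matching).** Our running example has $N$ rounds of three steps each. First, a uniformly random *signal* in $\{1,\dots,n\}$, where $n\ge2$, leads to one of $n$ states. Second, these states all lead to one common state. Third, the agent picks one of $n$ *answers*, all leading to the same next state. This CMP has horizon $H=3N$ and diameter $1$.

Let $u(\tau)$ count the rounds in which $\tau$ contains a signal and an equal answer. Concatenation completes at most one new round, so

$$|u(\tau L)-u(\tau)-u(L)|\le1$$

for every trajectory $\tau$ and every lottery $L$ that follows it. Thus the preference is nearly additive at any single cut, even for lotteries of unrestricted size.

## 4. Nearly Memoryless Sequential Decision Making

To expose the matching preference, one would like to test many rounds at once. This succeeds against MDPs and fails against AR-MDPs.

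**Example 4.1.** Take $N\ge2$ and signals and answers in $\{0,1\}$. Consider the four episodes that repeat the same signal $a$ and answer $b$ in every round. Their utilities are $N(1-a-b+2ab)$, so every MDP errs by at least $N/2$ on one of them.

An AR-MDP fits all four exactly. Give the first signal reward $N(1-a)$, the first answer reward $3Nb$, the second signal multiplier $1-a/2$, and the second answer reward $-4Nb$. Set all other rewards to $0$ and multipliers to $1$.

The next theorem shows that every small test can be defeated in a similar way.

**Theorem 4.2 (Lower bound for memorylessness).** *The matching utility $u$ has the following properties.*

1. *For every $k$, $d_k(u,\mathcal U^\star)\le k$, even if multipliers are restricted to $(0,1]$.*
2. *For every $v\in\mathcal U^\star$, there are episodes $x^+,x^-$ with $u(x^+)=N$, $u(x^-)=0$ and $v(x^+)\le v(x^-)$.*
3. *The optimal expected utility is $N$. A policy that depends only on the current state and a memory with $c$ possible values obtains at most $cN/n$.*

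*In particular, $\Gamma_k(\mathcal U^\star)\ge H/(6k)$ on this CMP, already for $n=2$.*

*Proof.* (1) Fix trajectories $\tau_1,\dots,\tau_k$ and a number $\gamma\in(0,1)$. We use vectors in $\mathbb R^k$, with one coordinate per trajectory, and multiply them coordinatewise. Let $a_{i\alpha},b_{i\alpha}\in\{0,1\}^k$ indicate which trajectories contain signal $\alpha$ and answer $\alpha$ in round $i$. The vector of utilities is $\sum_i y_i$, where

$$y_i=\sum_\alpha a_{i\alpha}b_{i\alpha}\in\{0,1\}^k.$$

We choose the multipliers round by round and postpone the choice of rewards. Only signals will have multipliers other than $1$, and only answers will have nonzero rewards.

Let $M_i$ record the product of the multipliers along each trajectory before round $i$. A unit reward on answer $\alpha$ of round $i$ contributes the vector $M_{i+1}b_{i\alpha}$. Let $W_i$ be the span of these contributions over all rounds before $i$. Later multipliers do not affect $W_i$. At round $i$, apply the first case that holds.

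- If $M_ib_{i\alpha}\notin W_i$ for some $\alpha$, leave all multipliers of the round equal to $1$. Then $W_{i+1}$ is larger than $W_i$.
- If $M_ia_{i\alpha}b_{i\alpha}\notin W_i$ for some $\alpha$, give that one signal multiplier $\gamma$. Since the first case fails,
$$M_{i+1}b_{i\alpha}=M_ib_{i\alpha}-(1-\gamma)M_ia_{i\alpha}b_{i\alpha}\notin W_i,$$
so $W_{i+1}$ is again larger than $W_i$.
- Otherwise, leave all multipliers equal to $1$. In this case $M_iy_i\in W_i$.

The first two cases occur at most $k$ times in total, because each increases the dimension. Hence all entries of every $M_i$ lie in $[\gamma^k,1]$. The sum of $M_iy_i$ over the rounds of the third kind belongs to $W_{N+1}$, so some choice of rewards produces exactly this vector. In each coordinate it differs from $\sum_iy_i$ by at most $k+N(1-\gamma^k)$. Letting $\gamma\to1$ proves the claim.

(2) Build an episode $x^*$ from the end backwards. Given the suffix already built, choose an answer that maximizes $v$ of the extended suffix. Then choose a signal, together with its forced next transition, that minimizes it, and repeat.

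Let $x^+$ keep the signals of $x^*$ and match them all. Let $x^-$ keep the answers of $x^*$ and use signals that never match. Compared with $x^*$, the episode $x^+$ changes only maximizing choices, and $x^-$ changes only minimizing choices. The right side of (1) is increasing in $v(\sigma)$, so backward induction on suffixes gives $v(x^+)\le v(x^*)\le v(x^-)$.

(3) Repeating each signal obtains $N$. If the memory value is $\mu$ when the agent answers, the probability of a match in that round is

$$\frac1n\sum_{\alpha,\mu}\Pr(\mu\mid\alpha)\,\pi(\alpha\mid\mu)\le\frac cn.$$

Finally, part 2 gives $d(u,\mathcal U^\star)\ge N/2$. With part 1, this gives $\Gamma_k(\mathcal U^\star)\ge N/(2k)$. ∎

Dividing $u$ by $N$ gives the example in the abstract. Appending one or two forced steps handles horizons that are not multiples of three. Part 3, with $c=1$, shows that local consistency also fails to guarantee a good memoryless policy.

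## 5. A Matching Bound for Affine-Reward MDPs

The lower bound improves only linearly with the size of the test. We now show that this improvement is attainable. The difficulty is that $\mathcal U^\star$ is not convex, so different local fits cannot simply be averaged.

**Theorem 5.1 (Approximate VNM⋆ utility theorem).** *For every episodic CMP and every $k\ge6$,*

$$\Gamma_k(\mathcal U^\star)=O\big(\min\{H,\,nH/k\}+H^{2/3}\big),$$

*with an absolute implied constant.*

*Proof.* Fix $u$ and $\eta>d_k(u,\mathcal U^\star)$. Say that $v$ *fits* $\tau$ if $|u(\tau)-v(\tau)|\le\eta$. Any $k$ trajectories are fitted by some $v\in\mathcal U^\star$. Set

$$B=\max\big\{1,\min\{\lfloor k/(9n)\rfloor,\lfloor H^{1/3}\rfloor\}\big\},\qquad P=\lceil H/B\rceil,\qquad \rho=(36B^2+10P)\eta.$$

Divide time into $P$ blocks of at most $B$ steps. It suffices to prove $d(u,\mathcal U^\star)=O(\rho)$.

*Step 1: a scale at each state.* Among the trajectories ending in $s$, including $\epsilon$, choose $\tau_s$ to maximize the range (maximum minus minimum) of $\sigma\mapsto u(\tau_s\sigma)$. Let $R_s$ be this range, and let $\sigma_s^0$ and $\sigma_s^1$ attain the minimum and the maximum. Put

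$$G_s(\sigma)=u(\tau_s\sigma)-u(\tau_s\sigma_s^0)\in[0,R_s].$$

Call $s$ *large* if $R_s\ge\rho$. Fix a large $s$ and a trajectory $\sigma$ from $s$, and let $p=G_s(\sigma)/R_s$. For a utility $w$ and a trajectory $\tau$ ending in $s$, write

$$\Delta_w(\tau)=w(\tau\sigma)-(1-p)\,w(\tau\sigma_s^0)-p\,w(\tau\sigma_s^1).$$

By the choice of $p$, $\Delta_u(\tau_s)=0$.

Suppose that $v\in\mathcal U^\star$ fits $\tau_s\sigma_s^0$ and $\tau_s\sigma_s^1$. Then $v(\tau_s\sigma_s^1)-v(\tau_s\sigma_s^0)\ge R_s-2\eta>0$, so $v(\sigma_s^1)>v(\sigma_s^0)$. Let $G_s^v$ be the positive affine transformation of $v$ that takes the values $0$ and $R_s$ at $\sigma_s^0$ and $\sigma_s^1$. If $v$ also fits $\tau_s\sigma$, then $|\Delta_v(\tau_s)|\le2\eta$, and hence

$$|G_s^v(\sigma)-G_s(\sigma)|\le\frac{2\eta R_s}{R_s-2\eta}\le3\eta. \tag{2}$$

Given any $\tau$ ending in $s$, choose $v$ to fit the six trajectories in $\Delta_v(\tau)$ and $\Delta_v(\tau_s)$. By (1), $\Delta_v(\tau)=\lambda\Delta_v(\tau_s)$, where

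$$0<\lambda=\frac{v(\tau\sigma_s^1)-v(\tau\sigma_s^0)}{v(\tau_s\sigma_s^1)-v(\tau_s\sigma_s^0)}\le\frac{R_s+2\eta}{R_s-2\eta}\le2.$$

It follows that

$$|\Delta_u(\tau)|\le6\eta\qquad\text{and}\qquad u(\tau\sigma_s^1)-u(\tau\sigma_s^0)\ge-2\eta. \tag{3}$$

*Step 2: fitting one block.* Call a nonempty trajectory *inner* if it lies in one block and visits only large states. We will assign an increasing affine map $F_t$ to each inner transition. Write $F_x=F_{t_1}\circ\dots\circ F_{t_b}$ for $x=t_1\cdots t_b$. The goal is that, for every inner $x$ from $s$ to $s'$ and every $z\in\{0,1\}$,

$$|F_x(zR_{s'})-G_s(x\sigma_{s'}^z)|\le5\eta. \tag{4}$$

Fix a block. For an inner transition $t$ from $s$ to $s'$, let $\Phi_t$ be the affine map with $\Phi_t(zR_{s'})=G_s(t\sigma_{s'}^z)$ for $z=0,1$. It sends $[0,R_{s'}]$ into $[0,R_s]$. Its slope lies in $[-1,1]$, by the maximality of $R_{s'}$.

Let $Q$ be the set of families $(F_t)$ of increasing affine maps, one for each inner transition of the block, such that $|F_t-\Phi_t|\le3\eta$ on $[0,R_{s'}]$. This is a convex set of dimension at most $2nB$.

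Suppose that $v$ fits the six trajectories $\tau_s\sigma_s^z$, $\tau_{s'}\sigma_{s'}^z$ and $\tau_st\sigma_{s'}^z$, for $z=0,1$. By (1), there is an increasing affine map $F_t^v$ with

$$G_s^v(t\sigma)=F_t^v\big(G_{s'}^v(\sigma)\big)\quad\text{for all }\sigma.$$

By (2), $F_t^v$ is within $3\eta$ of $\Phi_t$ on $[0,R_{s'}]$. If $B=1$, using a separate $v$ for each $t$ proves (4).

If $B>1$, then $k\ge9nB$. A single $v$ can therefore fit these six trajectories for every inner transition of the block, along with any $2nB+1$ trajectories of the form $\tau_sx\sigma_{s'}^z$. By (2), any $2nB+1$ of the conditions (4) hold at some point of $Q$, with $3\eta$ in place of $5\eta$.

These conditions are nearly linear in $F$. Writing primes for slopes, telescoping gives, for $y\in[0,R_{s'}]$,

$$F_x(y)=\Phi_x(y)+\sum_{h=1}^b\Big(\prod_{i<h}F'_{t_i}\Big)\,(F_{t_h}-\Phi_{t_h})\big(\Phi_{t_{h+1}\cdots t_b}(y)\big).$$

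Take $y=zR_{s'}$, and let $\Lambda_{x,z}(F)$ be this expression with each $F'_{t_i}$ replaced by $\Phi'_{t_i}$. Then $\Lambda_{x,z}$ is affine in $F$. On $Q$ we have $|F_t'-\Phi_t'|\le\kappa:=6\eta/\rho\le1/(6B^2)$, so

$$|F_x(zR_{s'})-\Lambda_{x,z}(F)|\le3\eta B\big((1+\kappa)^B-1\big)\le6B^2\kappa\eta\le\eta.$$

Thus any $2nB+1$ of the convex sets

$$\{F\in Q:\ |\Lambda_{x,z}(F)-G_s(x\sigma_{s'}^z)|\le4\eta\}$$

have a common point. By Helly's theorem, they all do, and such a point satisfies (4).

*Step 3: joining the blocks.* Let $x$ be inner, from $s$ to $s'$. Interpolate (4) between $z=0$ and $z=1$, and apply (3) at $s'$ with $\tau=\tau_sx$. For every $\sigma$ from $s'$, this gives

$$|G_s(x\sigma)-F_x(G_{s'}(\sigma))|\le11\eta. \tag{5}$$

Also, (4) and the maximality of $R_{s'}$ give $F_x'\le1+10\eta/\rho\le1+1/P$.

If a transition $t$ from $s$ is not inner, let $F_t$ be the constant $G_s(t)$. One endpoint of $t$ is not large, so this constant is within $\rho$ of $G_s(t\sigma)$ for every $\sigma$.

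For $\sigma$ from $s$ to $s''$, define

$$w(\sigma)=F_\sigma(G_{s''}(\epsilon))-G_s(\epsilon),\qquad g(\sigma)=G_s(\sigma)-G_s(\epsilon).$$

Then $w$ satisfies (1) with $m(t)=F_t'\ge0$. Split $\sigma$ into at most $P$ inner pieces, followed by a suffix that is empty or begins with a transition that is not inner. Applying (5) backwards gives

$$|w(\sigma)-g(\sigma)|\le(1+1/P)^P(\rho+11P\eta)=O(\rho).$$

There are finitely many trajectories, so this bound survives replacing zero multipliers by sufficiently small positive ones.

It remains to pass from $g$ to $u$. For large $s$, put

$$\beta_s=\max\{u(\sigma_s^1)-u(\sigma_s^0),\,\eta\}/R_s\in(0,1].$$

Apply (3) with $\tau=\epsilon$, once to $\sigma$ and once to the empty continuation. This gives $|u(\sigma)-\beta_sg(\sigma)|\le15\eta$. For the other states put $\beta_s=1$; there both $|u(\sigma)|$ and $|g(\sigma)|$ are below $\rho$.

Define $v(\sigma)=\beta_sw(\sigma)$ for $\sigma$ from $s$. It is within $O(\rho)$ of $u$, and it satisfies (1) with rewards $\beta_sr(t)$ and multipliers $\beta_sm(t)/\beta_{s'}$. ∎

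For fixed $n$ and $6\le k\le H^{1/3}$, the bound is $O(H/k)$, matching Theorem 4.2.

## 6. A Robust Axiom for Markov Decision Processes

Example 4.1 suggests how to improve the additivity axiom: let trajectories exchange many segments at once. Call two equally long lists of trajectories *balanced* if they contain the same multiset of transitions.

**Axiom 6.1 (Balance of order $j$, up to $\delta$).** *The uniform lotteries over two balanced lists of at most $j$ trajectories each differ in utility by at most $\delta$.*

Balanced lists have equal total utility in every MDP. The axiom therefore holds with $j=\lfloor k/2\rfloor$ and any $\delta>2d_k(u,\mathcal U^+)$.

We first treat product spaces. A function on a product is *separable* if it is a sum of functions of single coordinates.

**Lemma 6.2.** *Let $f$ be a real function on a product of $T$ sets, each of size at most $n$, and let $j\ge2$. Suppose that the averages of $f$ over two lists of at most $j$ points differ by at most $\delta$ whenever the lists have the same multiset of entries in each coordinate. Then $f$ is everywhere within $O\big(\delta(1+\log_j\min\{n,T\})\big)$ of a separable function.*

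*Proof.* Subtract a best separable approximation, so that $K=\max|f|$ is the distance to be bounded. Assume $K>0$. By linear programming duality, there are distributions $\mu,\nu$ with the same coordinate marginals such that $\mathbb E_\mu f-\mathbb E_\nu f=2K$. Let $\pi$ be the product of these marginals. We will prove

$$|\mathbb E_\mu f-\mathbb E_\pi f|\le K/2+(g+550)\delta,\qquad g=\big\lceil\log_j\min\{256n,2T^2\}\big\rceil. \tag{6}$$

The same bound for $\nu$ then gives $K\le(2g+1100)\delta$.

Draw $j$ independent points from a distribution and shuffle their entries, independently and uniformly in each coordinate. The resulting points share a common law, under which the mean of $f$ has changed by at most $\delta$. Apply this operation $g$ times, starting from $\mu$. We obtain a law $\mu_g$ with $|\mathbb E_\mu f-\mathbb E_{\mu_g}f|\le g\delta$.

By induction, $\mu_g$ is sampled by drawing $J=j^g$ independent ancestors from $\mu$ and copying each coordinate from an independently and uniformly chosen ancestor. Conditional on the chosen ancestors being distinct, the law is $\pi$. If $J\ge2T^2$, they are distinct with probability at least $3/4$, and (6) follows.

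Otherwise $J\ge256n$. In each coordinate, the expected total variation distance between the ancestors' empirical distribution and the true marginal is at most $\frac12\sqrt{n/J}\le1/32$. Coupling the coordinates independently, given the ancestors, produces $x\sim\mu_g$ and $y\sim\pi$ such that $S=\{i:x_i\ne y_i\}$ contains each $i$ with probability at most $1/32$.

Fix a base point $o$. Let $x_S$ agree with $x$ on $S$ and with $o$ elsewhere, and put $F(x,S)=f(x_S)-f(o)$. Comparing the lists $(x,y_S)$ and $(y,x_S)$ gives

$$|f(x)-f(y)-F(x,S)+F(y,S)|\le2\delta. \tag{7}$$

Similarly, $F$ is additive up to $2\delta$ when two assignments on disjoint sets are combined.

Take $16$ independent copies $(x^l,S^l)$ of $(x,S)$. The probability $p_i$ that $15$ given copies all omit $i$ is at least $1/2$. Form $R^l\subseteq S^l$ by discarding the elements that occur in another copy, then keeping each remaining $i$ independently with probability $1/(2p_i)$. The sets $R^l$ are disjoint, so

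$$\Big|\sum_lF(x^l,R^l)\Big|\le2K+30\delta.$$

By symmetry, $|\mathbb E F(x^1,R^1)|\le K/8+2\delta$.

Given $(x^1,S^1)$, each element of $S^1$ belongs to $R^1$ with probability exactly $1/2$. By Theorem 2.2, $F(x^1,\cdot)$ is within $90\delta$ of an additive set function. Hence

$$|\mathbb EF(x,S)|\le2\,|\mathbb EF(x^1,R^1)|+270\delta\le K/4+274\delta.$$

The same bound holds for $F(y,S)$. Together with (7), this proves (6). ∎

Episodes generally do not form a product space. We use the diameter to express their utilities through a few spaces that do.

**Theorem 6.3 (Approximate VNM+ utility theorem).** *Let $k\ge4$ and $q=\min\{n,H\}\ge2$. Every episodic CMP of diameter at most $D$ satisfies*

$$\Gamma_k(\mathcal U^+)=O\Big(D\Big(1+\frac{\log q}{\log k}\Big)\Big),$$

*with an absolute implied constant. For the CMP with one state per layer and $n$ actions per step, $\Gamma_k(\mathcal U^+)\ge\max\{1,\log q/\log k\}$.*

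*Proof.* We use Axiom 6.1 with $j=\lfloor k/2\rfloor$ and $\delta>2d_k(u,\mathcal U^+)$.

Fix an episode $z$, with states $z_0,\dots,z_H$. For each $s\in\mathcal S_h$, fix an *entry path* from $z_{\max\{h-D,0\}}$ to $s$ and an *exit path* from $s$ to $z_{h+D}$. If $h+D>H$, the exit path may end anywhere in $\mathcal S_H$.

Call a sequence $\mathcal F$ of possibly empty trajectories *spaced* if each starts at least $2D$ steps after the previous one ends. Its *completion* is the episode that visits each member through its entry and exit paths and otherwise follows $z$. Let $U(\mathcal F)$ be the utility of the completion.

Each member changes the transition counts of $z$ by three terms: its own transitions, a term depending only on its start state, and a term depending only on its end state. Consequently, two equally long lists of spaced sequences have balanced completions whenever they have the same multisets of transitions, of start states, and of end states.

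Let $x$ be an episode. If $H\ge2D$, cut it at fixed times into blocks with lengths in $[2D,4D)$. Let $\mathcal F_0$ consist of the empty trajectories at the cut points, including both ends. Let $\mathcal F_1$ consist of the odd-numbered blocks and the empty trajectories at the cut points that these blocks miss. Define $\mathcal F_2$ likewise from the even-numbered blocks. All three sequences are spaced, and $x$ is its own completion. Comparing $(x,\mathcal F_0)$ with $(\mathcal F_1,\mathcal F_2)$ gives

$$|u(x)+U(\mathcal F_0)-U(\mathcal F_1)-U(\mathcal F_2)|\le2\delta.$$

Given a spaced $\mathcal F$, obtain $\mathcal F^-$ by removing the last transition of each nonempty member. Let $\mathcal E$ list the removed transitions, and let $\mathcal V$ list the empty trajectories at their start states. These sequences are spaced, and

$$|U(\mathcal F)+U(\mathcal V)-U(\mathcal F^-)-U(\mathcal E)|\le2\delta.$$

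Apply this reduction at most $4D$ times to each of $\mathcal F_1$ and $\mathcal F_2$. If $H<2D$, apply it directly to $x$.

Up to $O(D\delta)$, this writes $u(x)$ as a signed sum of $O(D)$ terms $U(\mathcal G)$. Each $\mathcal G$ lists single transitions or single states of $x$, at times that do not depend on $x$. With those times fixed, $U$ is defined on a full product of at most $H+1$ sets of size at most $n$, and it satisfies the hypothesis of Lemma 6.2.

Replace each term by its separable approximation. A function of a state can be paid as a reward on entering that state, and a constant can be paid at the first step. We obtain $v\in\mathcal U^+$ such that $e=u-v$ satisfies

$$|e(x)|\le E=O\big(D\delta(1+\log q/\log k)\big)\quad\text{for every episode }x.$$

We now extend the bound to all trajectories. The lists $(\tau\sigma,\epsilon)$ and $(\tau,\sigma)$ are balanced, so $|e(\tau\sigma)-e(\tau)-e(\sigma)|\le2\delta$. Fix a path $p_s$ from $s_0$ to each $s$, and put $\phi(s)=e(p_s)$. For $\tau$ from $s$ to $s'$, complete $p_s\tau$ and $p_{s'}$ to episodes using the same suffix. Comparing these episodes gives

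$$|e(\tau)-\phi(s')+\phi(s)|\le2E+6\delta.$$

Adding the potential differences of $\phi$ to $v$ proves the upper bound.

For the lower bound, let $\ell_\tau$ count the transitions of $\tau$ that lie in the first $q$ steps of the CMP. Let $P_\tau$ be the empirical distribution of their actions, chosen arbitrarily if $\ell_\tau=0$. Define $u(\tau)$ as $\ell_\tau$ times the entropy of $P_\tau$.

Given $k$ trajectories, let $\bar P$ be the average of their distributions. During the first $q$ steps, give each action $\alpha$ in its support the reward $-\log\bar P(\alpha)-\frac12\log k$, and set all other rewards to $0$. On each of the $k$ trajectories, the error is

$$\ell_\tau\big(\mathrm{KL}(P_\tau\,\|\,\bar P)-\tfrac12\log k\big).$$

Since $P_\tau\le k\bar P$, the divergence lies in $[0,\log k]$. Thus $d_k(u,\mathcal U^+)\le\frac q2\log k$.

Now fix the actions after step $q$. The $q$ episodes that begin by repeating one of the actions $1,\dots,q$ for $q$ steps have utility $0$. The $q$ episodes that begin with a cyclic shift of $(1,\dots,q)$ have utility $q\log q$. These two lists are balanced, so $d(u,\mathcal U^+)\ge\frac q2\log q$. Together with $d\ge d_k$, this proves the lower bound. ∎

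**Example 6.4.** On the matching CMP with $n=2$, we have $\Gamma_4(\mathcal U^+)=O(1)$, whereas $\Gamma_k(\mathcal U^\star)\ge H/(6k)$ for every $k$. The separation between the two classes thus occurs within a single family of environments.

## 7. Nearly Goal-Seeking Sequential Decision Making

For potential functions, the construction of Shakerinava and Ravanbakhsh (2022) already tolerates error.

**Proposition 7.1.** *Every episodic CMP satisfies $\Gamma_k(\mathcal U^\dagger)\le3$ for $k\ge3$.*

*Proof.* Fix a path $p_s$ from $s_0$ to each $s$, and put $\phi(s)=u(p_s)$. For $\tau$ from $s$ to $s'$, every $v\in\mathcal U^\dagger$ satisfies $v(p_s)+v(\tau)-v(p_{s'})=0$. Hence $|u(\tau)-\phi(s')+\phi(s)|\le3d_3(u,\mathcal U^\dagger)$. ∎

## 8. Related Works

Exact representation theorems for sequential preferences were given by Pitis (2019), Shakerinava and Ravanbakhsh (2022), and Bowling et al. (2023). The last of these uses multipliers in $[0,1]$, and our lower bound applies under that restriction too. Shakerinava et al. (2025) drop continuity while keeping memorylessness exact.

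The closest work in aim is that of Chambers and Echenique (2025). They relax specific axioms for risk, uncertainty and dated rewards, and bound the distance to an exact representation, in the tradition of Hyers (1941). Our setting has transition-dependent rewards and multipliers, and our lower bound covers all axioms on $k$ trajectories simultaneously. We are not aware of an earlier bound of this kind for AR-MDPs.

One round of the matching example is a version of the obstruction to Markov rewards found by Abel et al. (2021). Counting a pattern to obtain a function that is nearly additive at each cut goes back to Brooks (1981). The new step in Theorem 4.2 is that multipliers can conceal the pattern from every small test. Choosing the history of largest range in Theorem 5.1 parallels maximal-volume matrix approximation (Goreinov and Tyrtyshnikov, 2001).

Axiom 6.1 adapts the marginality condition of Fishburn (1965) to trajectories. The binary case of Lemma 6.2 is the theorem of Kalton and Roberts (1983), whose constant was improved by Feige et al. (2017). We borrow their method of bounding the error by a fraction of itself. The shuffling step is the recombination process studied by Rabani et al. (1998). Entropy is a classical example of a nearly additive function that is far from linear (Ribe, 1979).

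## 9. Discussion

The exact utility theorems order the three classes by expressive power. Our results identify a cost of the most expressive one. At bounded diameter, if every four trajectories are explained well by some reward function, then one reward function explains all trajectories, with at most a logarithmic loss. Once multipliers are allowed, every small collection can have an accurate explanation while no single explanation separates the best episodes from the worst.

Our errors are measured uniformly over trajectories, and the VNM axioms are kept exact. The lower bound uses a number of states that grows with the horizon, and its local explanations may use large rewards. Both are permitted by the definition of an AR-MDP.

Two gaps remain. We do not know whether the factor $\Theta(H/k)$ persists for $H^{1/3}<k\le H$. We also do not know whether the dependence on the diameter in Theorem 6.3 can be removed.

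## References

Abel, D., Dabney, W., Harutyunyan, A., Ho, M. K., Littman, M. L., Precup, D., and Singh, S. On the expressivity of Markov reward. *NeurIPS*, 2021.

Bowling, M., Martin, J. D., Abel, D., and Dabney, W. Settling the reward hypothesis. *ICML*, 2023. arXiv:2212.10420.

Brooks, R. Some remarks on bounded cohomology. In *Riemann Surfaces and Related Topics*, Annals of Mathematics Studies 97, 1981.

Chambers, C. P. and Echenique, F. Decision theory and the "almost implies near" phenomenon. arXiv:2502.07126, 2025.

Feige, U., Feldman, M., and Talgam-Cohen, I. Approximate modularity revisited. *STOC*, 2017. arXiv:1612.02034.

Fishburn, P. C. Independence in utility theory with whole product sets. *Operations Research*, 13, 1965.

Goreinov, S. A. and Tyrtyshnikov, E. E. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280, 2001.

Hyers, D. H. On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences*, 27, 1941.

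Kalton, N. J. and Roberts, J. W. Uniformly exhaustive submeasures and nearly additive set functions. *Transactions of the AMS*, 278, 1983.

Pitis, S. Rethinking the discount factor in reinforcement learning: A decision theoretic approach. *AAAI*, 2019.

Rabani, Y., Rabinovich, Y., and Sinclair, A. A computational view of population genetics. *Random Structures & Algorithms*, 12, 1998.

Ribe, M. Examples for the nonlocally convex three space problem. *Proceedings of the AMS*, 73, 1979.

Shakerinava, M. and Ravanbakhsh, S. Utility theory for sequential decision making. *ICML*, 2022.

Shakerinava, M., Ravanbakhsh, S., and Oberman, A. Beyond scalar rewards: An axiomatic framework for lexicographic MDPs. arXiv:2505.12049, 2025.

von Neumann, J. and Morgenstern, O. *Theory of Games and Economic Behavior*, 2nd edition. Princeton University Press, 1947.
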